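# One-Hit Detection Without the Global Null: Exact Validity and Instance-Optimal Stopping

Claude

*Autonomous unpublished manuscript*

## Abstract

A generative model proposes candidates one at a time, and we want to stop once we can certify that at least one is a *hit*. Recent distribution-free rules either test the global null of no hits, which can take order $1/b^2$ candidates at hit rate $b$, or calibrate on whole past runs, which takes order $1/\alpha$ runs at false-alarm level $\alpha$. We treat the original false-alarm constraint directly, given a validated history with $K$ hits. Our rule, *Venn–Abers Stopping*, labels each new candidate a non-hit, refits an isotonic regression, and stops when the product of the fitted non-hit probabilities reaches $\alpha$. It needs no working alternative or tuning, and it is valid for every $K\ge1$. If better scores mean larger hit probabilities, then as $\alpha\to0$ it matches every valid rule, including rules tailored to the true distribution, for all reward schedules at once. The loss is of order $\log^{1/3}(1/\alpha)$ nats of evidence, up to iterated logarithms, uniformly over $K$ and the distribution. For hit probabilities bounded away from one, we identify the optimal stopping time with its exact constant. Order $\log(1/\alpha)$ validated hits are then necessary and sufficient to stop within a constant factor of the fully informed time. At a fixed level, a second rule approaches the fully informed optimal reward at the minimax rate $K^{-1/2}$, uniformly in the hit rate and the horizon.

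## 1 Introduction

Generative models supply candidate molecules and proteins much faster than laboratories can test them. A cheap score is usually available for each candidate. Whether the candidate is a hit, meaning that it has the target property, is learned only by experiment. A user therefore wants to know when the candidates generated so far are likely to include a hit.

Let $S_t$ be the score of candidate $t$, let $A_t\in\{0,1\}$ be its unobserved hit indicator, and put $\nu=\inf\{t:A_t=1\}$. Anonymous (2026) formulated *one-hit detection*: choose a stopping time $\tau$ with a large reward for early success and a small probability of stopping before $\nu$. For rewards $1\ge w_1\ge w_2\ge\cdots\ge0$, with $w_\infty=0$, the problem is

$$\max_\tau\ J_w(\tau):=\mathbb E[w_\tau\mathbf 1\{\nu\le\tau\}]\qquad\text{s.t.}\qquad \mathbb P(\tau<\nu)\le\alpha. \tag{1}$$

A generation budget $T$ corresponds to $w_t=0$ for $t>T$.

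Their method, Conformalized Optimal Stopping (COS), solves a surrogate of (1). It bounds the probability of stopping under the global null that every candidate is a non-hit, and it maximizes reward under a supplied working alternative. They leave two questions open. Can information about the generator remove the conservatism of the global null while keeping finite-sample validity? Can a rule be efficient when the alternative must be learned from limited data?

We answer both, using labelled data of the kind that COS uses to fit its alternative. The starting point is a special feature of one-hit detection: *a false alarm determines all the hidden labels*. On that event every candidate so far is a non-hit, so a rule may learn from the candidates as if they had been validated as non-hits. If the history also ends at a hit, a reverse-time martingale controls false alarms at no cost for sequential monitoring. The harder part is to show that this pessimistic labelling gives up only what every valid rule must give up.

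The paper makes three contributions.

(1) **Validity.** Venn–Abers Stopping (VAS) satisfies the constraint in (1) for every distribution, with as little as one validated hit (Theorem 1).

(2) **Instance optimality.** We identify a likelihood ratio that limits every valid rule. Our main result is that the VAS statistic tracks this likelihood ratio, with a finite-sample error bound whose constant is universal (Theorem 2). This gives optimality for all rewards at once (Theorem 3) and the exact first-order trade-off between validated hits, confidence and stopping time (Theorem 4).

(3) **Minimax reward.** At fixed $\alpha$, the worst-case reward loss relative to the solution of (1) with a known distribution is of order $K^{-1/2}$ (Theorem 5). The upper bound needs no smoothness and does not depend on the hit rate, horizon or reward schedule.

## 2 Related Work

**Hit certification in generative sampling.** ConfHit (Laghuvarapu et al., 2026), COS (Anonymous, 2026) and the release rule of Cho & Sun (2026) compare new scores with a pool of non-hits. Conformal generation (Quach et al., 2024; Kladny et al., 2025) and the generator–verifier procedure of Hegazy et al. (2026) calibrate on complete past runs. Hegazy et al. also give the current proposal a null label when forming an e-value. These methods tolerate shifts or dependence that we exclude. Proposition 1 shows what such generality costs when history and deployment come from the same generator.

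**Online stopping.** With a known distribution, (1) belongs to Bayesian quickest detection (Shiryaev, 1963) and the tracking of stopping times (Niesen & Tchamkerten, 2009). Paindaveine (2026) studies minimax stopping on the last success with unknown odds, where successes are observed. Our converse uses the change of measure behind classification with training sequences (Gutman, 1989; Zhou et al., 2020; Haghifam et al., 2021), and our information function is a generalized Jensen–Shannon divergence of the kind found there. Those results concern fixed finite alphabets. Ours are uniform over a nonparametric class with arbitrarily rare hits.

**Conformal inference and isotonic regression.** Each factor in our product comes from the lower Venn–Abers probability of Vovk & Petej (2014). Vovk (2020) observed that products of conformal e-values are martingales in reverse time but not in forward time, and deduced bounds on the long-run frequency of alarms. We use his time reversal. Anchoring it at hits, through inverse sampling (Haldane, 1945), gives a finite-sample bound. Our efficiency analysis uses the link between the sensitivity of an isotonic fit and its number of blocks (Meyer & Woodroofe, 2000), and the cycle representation of concave majorants (Sparre Andersen, 1954; Brunk, 1964).

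## 3 Stopping with a Validated History

### 3.1 The model and the limits of existing reductions

Let $P$ be the law of $(S,A)$. Smaller scores are more promising, and the score law $M$ is continuous, if necessary after random tie-breaking. Write

$$\pi(x)=P(A=1\mid S=x),\qquad b=\mathbb E\,\pi(S)\in(0,1).$$

We call $P$ *monotone* if $\pi$ is nonincreasing. In the two-group model used by COS, this says that the p-value density of hits is nonincreasing. Monotonicity is needed for optimality only.

The *history* $\mathcal H=(S_i^h,A_i^h)_{i\le N}$ consists of labelled i.i.d. draws from $P$, up to and including the $K$-th hit. Its expected size is $n=K/b$. The deployment pairs $(S_t,A_t)$ are fresh i.i.d. draws. A *rule* is a possibly randomized stopping time that sees $\mathcal H$ and the deployment scores. It is *valid at level $\alpha$* if $\mathbb P(\tau<\nu)\le\alpha$ for every $P$. As usual in conformal inference, this probability includes the history.

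Throughout, $L=\log(1/\alpha)$, and $c,C$ are positive universal constants unless a subscript shows otherwise.

**Proposition 1.** *Let $F_0$ and $F_1$ be the score laws of non-hits and hits.*

*(a) Suppose $\tau$ stops with probability at most $\alpha$ when the deployment scores are i.i.d. from $F_0$. Then $\mathbb P(\tau\le t)\le\alpha+b\sqrt{t\,\chi^2(F_1\|F_0)/2}$.*

*(b) Suppose $\tau$ controls false alarms at level $\alpha$ whenever deployment follows an arbitrary process and the history consists of $K$ independent copies of it, each observed until its first hit. Then $\mathbb P(\tau<\infty)\le e(K+1)\alpha$.*

For fixed score laws with finite $\chi^2$-divergence, global-null rules thus need order $b^{-2}$ candidates, although the first hit arrives after about $b^{-1}$. Rules calibrated only on whole runs need order $1/\alpha$ validated hits. The proof is in Appendix A.

### 3.2 VAS: Venn–Abers stopping

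For a labelled multiset $\mathcal B$, let $\hat\pi_{\mathcal B}$ be the nonincreasing least-squares fit of labels to scores. Define

$$\mathcal H_t=\mathcal H\cup\{(S_1,0),\dots,(S_t,0)\},\qquad \hat q_t=\prod_{s=1}^t\{1-\hat\pi_{\mathcal H_s}(S_s)\},\qquad \hat\tau_\alpha=\inf\{t:\hat q_t\le\alpha\}. \tag{2}$$

Each step takes one pass of the pool-adjacent-violators algorithm. The fit equals the hit frequency on each of its blocks, so

$$\sum_{(x,0)\in\mathcal B}\frac1{1-\hat\pi_{\mathcal B}(x)}\le|\mathcal B|. \tag{3}$$

**Theorem 1.** *For every $P$, $K\ge1$ and $\alpha\in(0,1)$, we have $\mathbb P(\hat\tau_\alpha<\nu)\le\alpha$. The same holds for any $[0,1]$-valued predictor that depends only on the multiset $\mathcal B$ and satisfies (3).*

The proof is in Appendix B. Any symmetric learner satisfies (3) once its fitted odds at the non-hits are rescaled to sum to at most the number of hits. With a labelled data set of fixed size, one may choose $K$ in advance and never stop if fewer than $K$ hits are present.

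The guarantee also survives improvements of the generator. The probability $\mathbb P(\tau=t<\nu)$ integrates a nonnegative function against the kernels $\mathbb P(S_s\in\cdot\,,A_s=0\mid\text{past})$, $s\le t$. It therefore cannot increase if deployment keeps the conditional non-hit law $F_0$ and uses any adaptive hit probabilities that are at least $b$.

## 4 Instance Optimality with Finite-Sample Bounds

### 4.1 The evidence available to a valid rule

Fix $t$ and put

$$\theta=t/n,\qquad \rho(x)=\frac{\pi(x)}{1+\theta}.$$

Let $Q$ have score law $M$ and hit probability $\rho$. A valid rule must guard against the possibility that the law is $Q$, the history was lucky, and deployment has produced no hit. The log likelihood ratio against this explanation is

$$\ell_t=K\log(1+\theta)-\sum_{i\le N:\,A_i^h=0}\log\frac{1-\rho(S_i^h)}{1-\pi(S_i^h)}-\sum_{s\le t}\log\{1-\rho(S_s)\}. \tag{4}$$

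For every nonnegative function $\phi$ of the information available at time $t$,

$$\mathbb E_P[\phi\, e^{-\ell_t}]\le\mathbb E_Q[\phi\,\mathbf 1\{\nu>t\}]. \tag{5}$$

Taking $\phi=\mathbf 1\{\tau\le t\}$ shows that every rule valid at level $\alpha$ satisfies

$$\mathbb P(\tau\le t,\ \ell_t\le L-x)\le e^{-x}. \tag{6}$$

This applies even to a rule that knows $M$ and knows $\pi$ up to a scale factor.

Let $\mathsf h$ be binary entropy. Wald's identity gives $\mathbb E\ell_t=(n+t)\mathbb E\,\mathsf h(\rho(S))-n\,\mathbb E\,\mathsf h(\pi(S))$. Differentiating in $t$, we obtain

$$\mathbb E\ell_t=D(t):=\int_0^t\mathbb E\Big[-\log\Big(1-\frac{\pi(S)}{1+u/n}\Big)\Big]du. \tag{7}$$

The benchmark $\ell_t$ depends on the unknown $\pi$ and uses a different $Q$ at each time. Our main theorem says that the observable process $\hat\ell_t=-\log\hat q_t$ reproduces it. Put

$$r(z)=(1+z)^{1/3}\log^2(e+z).$$

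**Theorem 2.** *For every monotone $P$ and all integers $K,t\ge1$,*

$$\mathbb E|\hat\ell_t-\ell_t|\le C\,r(bt\wedge K).$$

Since $D(t)\ge K\log(1+\theta)\ge(bt\wedge K)/2$, the error is at most about the cube root of the evidence. The function $\pi$ may jump or reach $0$ and $1$, and there is no dependence on $\log(1/b)$.

The reason is that $\mathcal H_t$ resembles a sample from $Q$, so the isotonic fit estimates the least favourable law directly. In the proof (Appendix C), the first-order estimation error has a favourable sign because of the optimality conditions of isotonic regression. What remains is the effect of flipping one label, which we control by counting blocks.

### 4.2 Optimality for all rewards

We compare a rule $\tau$ with VAS through

$$\mathrm{adv}(\tau)=\sup_t\,\mathbb P(\tau\le t<\hat\tau_\alpha).$$

Writing a nonincreasing reward as a mixture of deadlines and using Theorem 1 gives

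$$\sup_w\{J_w(\tau)-J_w(\hat\tau_\alpha)\}\le\mathrm{adv}(\tau)+\alpha.$$

**Theorem 3.** *Let $P$ be monotone, $K\ge1$, $\alpha\le1/e$ and $m=K\wedge L$. The rule $\tau$ below may be designed with knowledge of $P$.*

*(a) If $0<x\le L$ and $\tau$ is valid at level $\alpha e^{-x}$, then $\mathrm{adv}(\tau)\le C\,r(m)/x$.*

*(b) Suppose $\pi\le1-\eta$ and $\operatorname{Var}\pi(S)\ge\eta b$ for some $\eta>0$. If $\tau$ is valid at the same level $\alpha$, then $\mathrm{adv}(\tau)\le C_\eta\, m^{-1/12}\log(e+m)$.*

Take $x=\sqrt L$ in (a). Then no rule at level $\alpha e^{-\sqrt L}=\alpha^{1+o(1)}$ gains more than $o(1)$ over VAS as $\alpha\to0$, uniformly over monotone laws, history sizes and rewards. Part (b) removes the change of level when the score is informative but imperfect and $K$ also grows.

The next result gives the stopping time itself. Let $t_*$ solve $D(t_*)=L$. Let $I=\mathbb E[-\log(1-\pi(S))]$, so that $t_\infty=L/I$ is the first-order time at which the true posterior probability of no hit reaches $\alpha$.

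**Theorem 4.** *Fix $\eta>0$. Consider any sequence of problems with $P$ monotone, $\pi\le1-\eta$ and $K\wedge L\to\infty$. Then $\hat\tau_\alpha/t_*\to1$ in probability. For all rules valid at level $\alpha$ and every $\epsilon>0$, we have $\mathbb P\{\tau\le(1-\epsilon)t_*\}\to0$. Moreover, with $\varphi(y)=(e^y-1)/y$,*

$$\varphi\Big(\frac{\eta L}K\Big)\le\frac{t_*}{t_\infty}\le\varphi\Big(\frac L{\eta K}\Big). \tag{8}$$

The delay factor caused by an unknown distribution is therefore bounded exactly when $K\gtrsim\log(1/\alpha)$, and it tends to one exactly when $K\gg\log(1/\alpha)$. Since $I\ge b$, a history with order $\log(1/\alpha)$ hits lets VAS stop after $O_\eta(\log(1/\alpha)/b)$ candidates. This passes both barriers in Proposition 1. Appendix D proves Theorems 3 and 4.

## 5 Minimax Reward at a Fixed Level

When $\alpha$ is not small, the best rule depends on $w$. Fix a horizon $T$, and let $J_w^*(P)$ be the value of (1) when $P$ is known and the constraint is imposed only under $P$. We adapt two devices from COS, the nested Bellman family and its critical multipliers, to this constraint.

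Cut the history after each hit to obtain $K$ independent *runs*, and let $k=\lfloor K/2\rfloor$. If $k=0$, never stop.

**Bellman recursion.** From the first $k$ runs, compute the empirical score law $\hat M$ and the isotonic fit $\hat\pi$, extended to a nonincreasing function from $\mathbb R$ to $[0,1]$. For $\lambda\ge0$, set $C_T=0$ and

$$R_t(q)=w_t(1-q)-\lambda q,\qquad V_t=\max\{R_t,C_t\},\qquad C_{t-1}(q)=\int V_t\big(q(1-\hat\pi)\big)\,d\hat M. \tag{9}$$

Put $\tilde q_t=\prod_{s\le t}(1-\hat\pi(S_s))$. Let $\tau_\lambda$ be the first $t\in\{1,\dots,T\}$ with $R_t(\tilde q_t)>C_t(\tilde q_t)$, or $\infty$ if there is none. Set $\tau_\infty=\infty$.

**Calibration.** For each of the next $k$ runs, let $\Gamma_j\in[0,\infty]$ be the smallest multiplier that raises no alarm before that run's hit. Draw independent uniforms $U,U_1,\dots,U_k$ on $(0,1)$. Let $\hat\lambda$ be the $\lceil(k+1)(1-\alpha)\rceil$-th smallest of the values $\Gamma_j-U_j/k$, or $\infty$ if that index exceeds $k$. Deploy $\tilde\tau=\tau_{(\hat\lambda+U/k)_+}$.

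**Theorem 5.** *The rule $\tilde\tau$ is valid at level $\alpha$. For every monotone $P$, horizon $T$ and reward schedule $w$,*

$$0\le J_w^*(P)-J_w(\tilde\tau)\le\frac C{\alpha\sqrt K}.$$

*Conversely, for every $K$ and $T$, and for $w_t=\mathbf 1\{t\le T\}$, every valid rule loses at least $c_\alpha/\sqrt K$ under some monotone $P$.*

A monotone function can in general be estimated only at the cube-root rate. The faster rate is possible because the value of a monotone rule is controlled by integrals of $\pi$ over half-lines. Appendix E gives the proof.

## 6 Discussion

When history and deployment share a generator, one-hit detection needs neither the global null nor a working alternative. Labelling every new candidate a non-hit gives finite-sample validity, and isotonic regression then recovers nearly all the evidence that a valid rule can use.

The results have limits. Unlike COS, our rules do not protect against a fall in the hit rate after the history is collected. The errors in Theorem 3 decay slowly, so Theorem 5 is the relevant guarantee at moderate levels. We have not shown that the exponents in Theorems 2 and 3, or the dependence on $\alpha$ in Theorem 5, are sharp. Certifying several hits is also open, because a false alarm then no longer determines the hidden labels.

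## AI Usage Statement

This paper was written by an AI system. Its results are theoretical, and no experiments were run.

## A Limits of the Existing Reductions

*Proof of Proposition 1.* (a) Since $M=(1-b)F_0+bF_1$, we have $\mathrm{KL}(M\|F_0)\le\chi^2(M\|F_0)=b^2\chi^2(F_1\|F_0)$. The history has the same law in both experiments. Apply Pinsker's inequality to the first $t$ deployment scores.

(b) Take the i.i.d. process from $P$ and, with probability $1/(K+1)$, overwrite its first $t$ labels with zeros. With probability at least $1/\{e(K+1)\}$, deployment is overwritten and no historical copy is. On that event the rule sees data with their original law, and every stop by time $t$ is false. Hence $\mathbb P(\tau\le t)\le e(K+1)\alpha$. Let $t\to\infty$. □

## B Validity by Time Reversal

*Proof of Theorem 1.* Concatenating history and deployment gives one i.i.d. sequence $Z_j=(X_j,a_j)$. Let $\mathcal B_j$ be the multiset $\{Z_1,\dots,Z_j\}$, and let $\mathcal G_j$ be generated by $\mathcal B_j,Z_{j+1},Z_{j+2},\dots$. Put $e_j=0$ if $a_j=1$, and otherwise put $e_j=1/\{1-\hat\pi_{\mathcal B_j}(X_j)\}$.

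Given $\mathcal G_j$, the point $Z_j$ is uniform on $\mathcal B_j$, so (3) gives $\mathbb E[e_j\mid\mathcal G_j]\le1$. Also, $e_j$ is $\mathcal G_{j-1}$-measurable. For fixed $l$, the products $e_{j+1}\cdots e_l$, read for $j=l,l-1,\dots,0$, therefore form a nonnegative supermartingale starting at one.

The event $\{N+\nu-1=l\}$ says that $\mathcal B_l$ has exactly $K$ hits and $a_{l+1}=1$. It belongs to $\mathcal G_l$. On this event the labels imputed before time $\nu$ are correct. Since $\hat q_t$ is nonincreasing, a false alarm implies

$$e_{N+1}\cdots e_l=1/\hat q_{\nu-1}\ge1/\alpha.$$

Ville's inequality bounds the conditional probability of this event, given $\mathcal G_l$, by $\alpha$. Sum over $l$. □

We also record a fixed-time bound. Let $K_l$ count the hits in $\mathcal B_l$. Under any law $Q$,

$$\mathbb E_Q[e^{\hat\ell_t}\mathbf 1\{N=j,\ \nu>t\}]=\mathbb E_Q[\mathbf 1\{K_{j+t}=K\}\,a_j\,e_{j+1}\cdots e_{j+t}]\le\frac Kj\,\mathbb P_Q(K_{j+t}=K). \tag{B.1}$$

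Indeed, $\mathbb E[a_j\mid\mathcal G_j]=K/j$ wherever the other factors are nonzero, and the supermartingale property then applies.

## C Evidence of the Isotonic Product

### C.1 Blocks and label flips

Order the labels $a_1,\dots,a_l$ by score. The fit $\hat\pi_i$ is the left slope of the least concave majorant of their cumulative sums. Equivalently,

$$\hat\pi_i=\min_{j\le i}\max_{j'\ge i}\mathrm{Av}(j,j'),$$

where $\mathrm{Av}(j,j')$ averages $a_j,\dots,a_{j'}$ (Robertson et al., 1988, Chapter 1). A *block* is a maximal set of indices with a common fitted value. We use four consequences.

**(I1)** Inserting a zero, deleting a hit, or turning a hit into a zero cannot raise the fit at any remaining score. None of these operations raises the average over a score interval.

**(I2)** For nonincreasing weights $f_i$, we have $\sum_i f_i(1-\hat\pi_i)\le\sum_i f_i(1-a_i)$. This follows by summation by parts, since the partial sums of $\hat\pi_i-a_i$ are nonnegative and end at zero.

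**(I3)** Let $i$ lie in the block $\{i_-,\dots,i_+\}$, and let $\Delta_i$ be the absolute change in $\hat\pi_i$ when $a_i$ is flipped. Then $\Delta_i\le1/(i_+-i+1)$ if $a_i=1$, and $\Delta_i\le1/(i-i_-+1)$ if $a_i=0$. For the first bound, take $j'=i_+$ in the min–max formula and use $\mathrm{Av}(j,i_+)\ge\hat\pi_i$ for all $j\le i$. For the second, take $j=i_-$ and use $\mathrm{Av}(i_-,j')\le\hat\pi_i$ for all $j'\ge i$.

**(I4)** The number of blocks meeting a score interval $J$ is at most the number $B_J$ of blocks in the fit to the points of $J$ alone. This holds because a kink of the majorant remains a kink when other points of the cumulative-sum diagram are removed, provided points remain on both sides.

**Lemma C.1.** *If $y$ zeros and any number of hits are arranged uniformly at random, the number $B$ of blocks satisfies $\mathbb EB^2\le C\log^2(e+y)$.*

*Proof.* A kink can occur only between a hit and a following zero. Cut the sequence just before each zero. This leaves an initial string of hits and $y$ exchangeable segments. Regard each segment as a planar increment (length, number of hits). Then $B\le1+F$, where $F$ counts the faces of the concave majorant of the walk formed by these increments.

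Condition on the collection of increments. Perturb their second coordinates slightly so that disjoint nonempty subcollections have different slopes. A small enough perturbation destroys no kink in any ordering. Each cyclic arrangement of a subcollection now has exactly one rotation whose walk stays below its chord. Reading faces as cycles is therefore a bijection from orderings to permutations; its inverse rotates each cycle and sorts the cycles by slope. So $F$ is stochastically at most the number of cycles of a uniform permutation of $y$ items. That number is a sum of independent Bernoulli$(1/i)$ variables, $i\le y$. □

### C.2 The expected evidence

Put $g(z)=z^{1/3}\log^2(e+z)$. Then

$$g(vz)\le Cv^{1/2}g(z)\quad(v\ge1),\qquad g(vz)\le v^{1/3}g(z)\quad(v\le1). \tag{C.1}$$

**Lemma C.2.** *For monotone $P$, we have $\mathbb E\hat\ell_t\ge D(t)-Cg(bt\wedge K)$.*

*Proof.* **1. Poissonization.** By (I1), the expected increments $h_s=\mathbb E(\hat\ell_s-\hat\ell_{s-1})$ are nonincreasing in $s$. Let $\Pi_u$ be an independent unit-rate Poisson process. Jensen's inequality gives

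$$\mathbb E\hat\ell_t\ge\mathbb E\hat\ell_{\Pi_t}=\int_0^t\mathbb Eh_{\Pi_u+1}\,du. \tag{C.2}$$

Let the history arrive on another unit-rate Poisson clock, and let $G$ be the time of its $K$-th hit. Then $\mathbb EG=n$. Markov's inequality for the hit count gives $\mathbb P(G\le y)\le y/n$, so $\mathbb EG^{-1/2}\le2n^{-1/2}$.

Fix $u>0$ and condition on $G$ until Step 4. The sample $\mathcal X=\mathcal H_{\Pi_u}$ consists of $K$ i.i.d. hits with law $\mu_1/K$ and an independent Poisson process of zeros with intensity $\mu_0$, where

$$d\mu_1=n\pi\,dM,\qquad d\mu_0=\{G(1-\pi)+u\}\,dM.$$

Define

$$f=\frac1{G(1-\pi)+u},\qquad o=\frac{d\mu_1}{d\mu_0}=n\pi f,\qquad\gamma=\frac1{1+o}.$$

Both $f$ and $o$ are nonincreasing, and $dM=f\,d\mu_0=f\gamma\,d(\mu_0+\mu_1)$.

Let $\gamma^+(x)$ be one minus the fit at $x$ after $(x,0)$ is added to $\mathcal X$. Put

$$\beta=\mathbb E\Big[\int\log(\gamma^+/\gamma)\,dM\,\Big|\,G\Big].$$

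The function $-\log\gamma$ is convex in $G$, and at $G=n$ its $M$-integral equals $D'(u)$. Averaging over $G$ therefore gives

$$\mathbb Eh_{\Pi_u+1}\ge D'(u)-\mathbb E\beta. \tag{C.3}$$

**2. Removing the first-order error.** Let $\mathcal X'$ be $\mathcal X$ with one of its i.i.d. hits removed. Let $\gamma^-(x)$ be one minus the fit at $x$ for $\mathcal X'\cup\{(x,1)\}$. Let $W(x)\ge0$ be the change in that fit when the added label is flipped. By (I1), $\gamma^+\le\gamma^-+W$.

Define $\psi(v)=v$ for $0\le v\le1$ and $\psi(v)=1+\log v$ for $v>1$. Maximizing over $y\ge0$ shows that $\log(y+v)\le y-1+\psi(v)$. Hence

$$\gamma\log\frac{\gamma^+}\gamma\le\gamma^+-\gamma\qquad\text{and}\qquad\gamma\log\frac{\gamma^+}\gamma\le\gamma^--\gamma+\gamma\,\psi(W/\gamma).$$

Integrate the first bound against $f\,d\mu_0$ and the second against $f\,d\mu_1$. This gives

$$\beta\le\mathbb E\Big[\int f\gamma^+d\mu_0+\int f\gamma^-d\mu_1\Big]-1+\int f\gamma\,\mathbb E\psi(W/\gamma)\,d\mu_1.$$

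The Mecke equation states that a Poisson process $\xi$ with intensity $\mu$ satisfies $\mathbb E\sum_{x\in\xi}\phi(x,\xi)=\int\mathbb E\phi(x,\xi\cup\{x\})\,d\mu$ for $\phi\ge0$ (Last & Penrose, 2017, Theorem 4.1). Apply it to the zeros, and use symmetry for the $K$ hits. The expectation of the bracket becomes $\mathbb E\sum_{i\in\mathcal X}f_i(1-\hat\pi_i)$. By (I2), this is at most $\int f\,d\mu_0=1$. Therefore

$$\beta\le\int f\gamma\,\mathbb E\psi(W/\gamma)\,d\mu_1. \tag{C.4}$$

**3. One range of odds.** For $a\in2^{\mathbb Z}$, let $I_a$ be the interval $\{a\le o<2a\}$. We claim that

$$\int_{I_a}\gamma\,\mathbb E\psi(W/\gamma)\,d\mu_1\le C(a\wedge1)\,g(K/a). \tag{C.5}$$

Put $\zeta=K/a$ and $d=\lceil\zeta^{1/3}\rceil$. Split $I_a$ into at most $2d$ intervals $J$, on each of which $\mu_1(J)\le K/d$ and $o$ varies by at most $a/d$. Write $k_J$ and $y_J$ for the numbers of hits and zeros in $J$.

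On a given $J$, change the intensity of zeros to $\tilde\mu=\mu_1/\inf_Jo$, and write $\tilde{\mathbb E}$ for the new expectation. We have $\tilde\mu(J)\le\zeta/d$ and $|d\mu_0/d\tilde\mu-1|\le1/d$. The likelihood ratio of the two Poisson laws thus has second moment

$$\exp\int_J(d\mu_0/d\tilde\mu-1)^2\,d\tilde\mu\le e^{\zeta/d^3}\le e.$$

It follows that $\mathbb E\Phi\le(e\,\tilde{\mathbb E}\Phi^2)^{1/2}$ for any function $\Phi$ of the sample in $J$. Under the new law, $k_J$ and $y_J$ are independent, and the labels in $J$ are uniformly arranged given these counts. Lemma C.1 gives

$$\tilde{\mathbb E}[B_J^2\mid k_J,y_J]\le C\log^2(e+y_J).$$

These statements hold for both $\mathcal X$ and $\mathcal X'$.

*Case $a\ge1$.* Here $\gamma\le1/a$, and $\gamma\psi(W/\gamma)$ is nondecreasing in $\gamma$ because $\psi$ is concave with $\psi(0)=0$. By symmetry of the hits, the contribution of $J$ is at most the expected sum of $a^{-1}\psi(a\Delta_i)$ over the hits of $\mathcal X$ in $J$. By (I3) and (I4), that sum is at most

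$$B_J\sum_{j=1}^{k_J}a^{-1}\psi(a/j)\le B_J\,\Psi(k_J/a),\qquad\Psi(y):=\int_0^y\psi(1/v)\,dv\le C\min\{\sqrt y,\log(e+y)\}.$$

Both $k_J/a$ and $y_J$ have mean at most $\zeta$ under the new law. The change of measure and Jensen's inequality bound the contribution by $C\log(e+\zeta)\min\{\sqrt\zeta,\log(e+\zeta)\}$. Multiplying by $2d$ gives (C.5), whether $\zeta\le1$ or $\zeta>1$.

*Case $a<1$.* Use $\gamma\psi(W/\gamma)\le W$ and $d\mu_1\le2a\,d\mu_0$. By the Mecke equation, the contribution of $J$ is at most $2a$ times the expected sum of $\Delta_i$ over the zeros of $\mathcal X'$ in $J$. By (I3) and (I4), that sum is at most $2B_J\log(e+y_J)$. The change of measure bounds its expectation by $C\log^2(e+\zeta)$. Since $\zeta>1$, multiplying by $2d$ again gives (C.5).

**4. Summation.** Put $\vartheta=u/n$. Since $o\le1/\vartheta$, only ranges with $a\le1/\vartheta$ occur.

If $\vartheta\ge1$, use $f\le1/u$. Equations (C.1), (C.4) and (C.5) give

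$$\beta\le\frac Cu\sum_{a\le1/\vartheta}a^{1/2}g(K)\le\frac Cu\,\vartheta^{-1/2}g(K).$$

If $\vartheta<1$, use $f\le2o/n+(Gu)^{-1/2}$. The first term covers $\pi\ge1/2$, and the second covers $\pi<1/2$. Then

$$\beta\le\frac Cn\sum_{a\le1/\vartheta}a\,g(K/a)+\frac C{\sqrt{Gu}}\sum_a(a\wedge1)\,g(K/a).$$

By (C.1), the first sum is at most $C\sum_{a\le1/\vartheta}a(a\vartheta)^{-1/2}g(K\vartheta)\le Cg(K\vartheta)/\vartheta$. The second is at most $Cg(K)\le C\vartheta^{-1/2}g(K\vartheta)$. Since $\mathbb E(Gu)^{-1/2}\le2\vartheta^{1/2}/u$ and $K\vartheta=bu$, averaging over $G$ gives $\mathbb E\beta\le Cg(bu)/u$.

The integral of $\mathbb E\beta$ over $0<u<t\wedge n$ is thus at most $Cg(bt\wedge K)$. If $t>n$, the remaining integral is at most $Cg(K)$. Combine these bounds with (C.2) and (C.3). □

### C.3 Proof of Theorem 2

Put $z=bt\wedge K$. Lemma C.2 and (7) give $\mathbb E(\ell_t-\hat\ell_t)\le Cg(z)$. It remains to bound $\mathbb E(\hat\ell_t-\ell_t)_+$.

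Let $v(j)=\min\{j/n,n/j\}$. By (5) and (B.1),

$$\mathbb E[v(N)e^{\hat\ell_t-\ell_t}]\le\sum_{j\ge1}\frac{Kv(j)}j\,\mathbb P_Q(K_{j+t}=K)\le\min\{1+\theta,3K\}\le2+3z.$$

The bound $1+\theta$ uses $Kv(j)/j\le b$ and $\sum_l\mathbb P_Q(K_l=K)=(1+\theta)/b$. The bound $3K$ uses $\sum_jv(j)/j\le3$.

Markov's inequality, applied to $N$ and to the hit count, bounds both $\mathbb P(N\ge ne^y)$ and $\mathbb P(N\le ne^{-y})$ by $e^{-y}$. Thus $\mathbb E|\log v(N)|\le2$. By Jensen's inequality,

$$\mathbb E(\hat\ell_t-\ell_t)_+\le\mathbb E\log\{1+v(N)e^{\hat\ell_t-\ell_t}\}+2\le\log(3+3z)+2.$$

The identity $|\hat\ell_t-\ell_t|=(\ell_t-\hat\ell_t)+2(\hat\ell_t-\ell_t)_+$ completes the proof. □

## D Instance Optimality

Write $z=bt\wedge K$, and note that $\hat\tau_\alpha>t$ exactly when $\hat\ell_t<L$.

### D.1 Proof of Theorem 3(a)

Suppose first that $z\le4L+1$, so $r(z)\le Cr(m)$. Inequality (6) at level $\alpha e^{-x}$ gives $\mathbb P(\tau\le t,\ \ell_t\le L+x/2)\le e^{-x/2}$. Theorem 2 gives $\mathbb P(\hat\ell_t<L,\ \ell_t>L+x/2)\le Cr(m)/x$. Their sum has the required order.

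Otherwise put $t_0=\lceil4L/b\rceil$. Then $t_0\le t$ and $bt_0\le(4L+1)\wedge K$, so $\theta\le1$ at time $t_0$. The history factor of $e^{-\ell_{t_0}}$ has mean at most one. By independence,

$$\mathbb Ee^{-\ell_{t_0}/2}\le\big(\mathbb E\sqrt{1-\rho(S)}\big)^{t_0}\le e^{-bt_0/4}\le e^{-L}.$$

Since $x\le L$, this gives $\mathbb P(\ell_{t_0}\le L+x/2)\le e^{-x/4}$. Theorem 2 at $t_0$ now yields $\mathbb P(\hat\tau_\alpha>t)\le e^{-x/4}+Cr(m)/x$. □

### D.2 Fluctuations of the benchmark

**Lemma D.1.** *If $\pi\le1-\eta$, then $\operatorname{Var}\ell_t\le3z/\eta^2$. If also $\operatorname{Var}\pi(S)\ge\eta b$, then $\mathbb P(|\ell_t-L|\le x)\le C_\eta(1+x)/\sqrt z$ for all $x\ge0$.*

*Proof.* Put $\kappa=\theta/(1+\theta)$, so $K\kappa=t\,\mathbb E\rho(S)\le z$. The first sum in (4) splits over runs into $K$ i.i.d. copies of a variable $Y$. Its terms $\xi=\log\{(1-\rho)/(1-\pi)\}$ satisfy $\kappa\pi\le\xi\le\kappa\pi/\eta$. Conditioning on the scores shows that $\mathbb P\{\sum_{s<\nu}\pi(S_s)>y\}\le e^{-y}$. Hence $\mathbb EY^j\le j!(\kappa/\eta)^j$.

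The second sum is independent of the first, and its terms have absolute value at most $\rho/\eta$. Thus $\operatorname{Var}\ell_t\le(2K\kappa^2+K\kappa)/\eta^2\le3z/\eta^2$.

For the second claim it suffices to spread out either sum. If $\theta\le1$, the $t$ deployment terms are bounded by $1/\eta$ and have variance at least $\operatorname{Var}\rho(S)\ge\eta b/4$. The Berry–Esseen theorem gives the claim with $z=bt$.

If $\theta>1$, note that $Y$ is a sum of a geometric number of i.i.d. terms. That number has variance $(1-b)/b^2$, which is at least its squared mean. Hence $\operatorname{Var}Y\ge(\mathbb EY)^2$. Also $\mathbb EY=b^{-1}\int(1-\pi)\xi\,dM\ge\eta/2$. Since $\mathbb EY^3\le6/\eta^3$, Berry–Esseen gives the claim with $z=K$. □

### D.3 Proof of Theorem 3(b)

Let $q_t=\prod_{s\le t}(1-\pi(S_s))$. Validity under $P$ gives $\mathbb E[q_t\mathbf 1\{\tau\le t\}]\le\alpha$, while $\mathbb E[1/q_t]\le e^{bt/\eta}$. If $bt\le\eta L/2$, the Cauchy–Schwarz inequality yields $\mathbb P(\tau\le t)\le e^{-L/4}$, which is small enough.

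Otherwise $z\ge\eta m/2$. Split according to whether $\ell_t$ lies below, within or above $[L-x,L+x]$. By (6), Lemma D.1 and Theorem 2,

$$\mathbb P(\tau\le t<\hat\tau_\alpha)\le e^{-x}+C_\eta\frac{1+x}{\sqrt z}+C\frac{r(z)}x.$$

Choose $x=z^{5/12}\log(e+z)$. The right side is at most $C_\eta z^{-1/12}\log(e+z)$, and hence at most $C_\eta m^{-1/12}\log(e+m)$. □

### D.4 Proof of Theorem 4

We have $b\le I\le b/\eta$ and $D(t)\le tI$. Thus $z_*:=bt_*\wedge K\ge\eta(K\wedge L)\to\infty$, and $t_*\to\infty$ as well. Also $tD'(t)\ge bt/(1+\theta)\ge z/2$.

Fix $\epsilon\in(0,1/2)$ and let $t_\pm=\lfloor(1\pm\epsilon)t_*\rfloor$. Eventually $\pm\{D(t_\pm)-L\}\ge c\epsilon z_*$. By Lemma D.1 and Theorem 2, both $\ell_{t_\pm}$ and $\hat\ell_{t_\pm}$ equal $D(t_\pm)+o_{\mathbb P}(z_*)$. Therefore $\mathbb P(t_-<\hat\tau_\alpha\le t_+)\to1$. Inequality (6) with $x=c\epsilon z_*/2$ gives $\mathbb P(\tau\le t_-)\to0$ for every valid rule.

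For (8), convexity of $y\mapsto-\log(1-y)$ gives $D'(t)\le I/(1+\theta)$. In the other direction, $1-\pi\ge\eta$ and concavity of $y\mapsto\log(1+y)$ give

$$-\log(1-\rho)=\log\Big(1+\frac\pi{1-\pi+\theta}\Big)\ge\frac{-\log(1-\pi)}{1+\theta/\eta}.$$

Integrating, we obtain $\eta nI\log(1+\theta/\eta)\le D(t)\le nI\log(1+\theta)$. Solve for $t_*$ and use $K\le nI\le K/\eta$. □

## E Reward at a Fixed Level

This appendix proves Theorem 5. For the upper bound we may assume $\alpha\sqrt k\ge1$, since the loss never exceeds one.

### E.1 Monotonicity and validity

Backward induction in (9) shows that $C_t$ and $V_t$ are $(w_t+\lambda)$-Lipschitz in $q$ and $q$-Lipschitz in $\lambda$. Thus $R_t-C_t$ is continuous and nonincreasing in both arguments. It follows that $\tau_\lambda$ is nondecreasing in $\lambda$ and in each score.

Let $\Gamma$ be the critical multiplier of the deployment run. Then $\tau_\lambda<\nu$ exactly when $\Gamma>\lambda$. A false alarm by $\tilde\tau$ therefore implies $\Gamma-U/k>\hat\lambda$. Given the training runs, the $k+1$ perturbed multipliers are i.i.d., so this event has probability at most $\alpha$. In particular, $J_w(\tilde\tau)\le J_w^*(P)$.

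### E.2 The Lagrangian error

Condition on the training runs. Let $H$ range over lower half-lines, including $\mathbb R$, and define

$$\delta_1=\sup_H\Big|\int_H(\hat\pi-\pi)\,dM\Big|,\qquad\delta_2=\int_0^1|(M-\hat M)\{\hat\pi>y\}|\,dy,\qquad b'=\int\hat\pi\,dM.$$

Put $\varepsilon=2\delta_1/b+2\delta_2/b'$, with $\varepsilon=\infty$ if $b'=0$. Let $\mathcal L(\sigma)=J_w(\sigma)-\lambda\mathbb P(\sigma<\nu)$.

**Lemma E.1.** *For every $\lambda\ge0$, we have $\sup_\sigma\mathcal L(\sigma)\le\mathcal L(\tau_\lambda)+(1+\lambda)\varepsilon$.*

*Proof.* We may restrict to $\sigma\in\{1,\dots,T,\infty\}$. Then $\mathcal L(\sigma)=\mathbb E[R_\sigma(q_\sigma)\mathbf 1\{\sigma\le T\}]$, where $q_t=\prod_{s\le t}(1-\pi(S_s))$. Define $\mathcal L'$ by replacing $q$ with $\tilde q$ while keeping the score law $M$.

**1. Changing the hit probabilities.** Let $\sigma$ be nondecreasing in each score. Telescoping gives

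$$q_\sigma-\tilde q_\sigma=\sum_{s\le\sigma}q_{s-1}\,(\hat\pi-\pi)(S_s)\prod_{s<i\le\sigma}(1-\hat\pi(S_i)).$$

Fix all scores except $S_s$. The event $\{\sigma\ge s\}$ does not depend on $S_s$. Hence

$$(w_\sigma+\lambda)\,\mathbf 1\{s\le\sigma\le T\}\prod_{s<i\le\sigma}(1-\hat\pi(S_i))$$

is a nonincreasing function of $S_s$ with values in $[0,1+\lambda]$. Its integral against $(\hat\pi-\pi)\,dM$ is at most $(1+\lambda)\delta_1$ in absolute value. Since $\sum_s\mathbb Eq_{s-1}\le1/b$, we get $|\mathcal L(\sigma)-\mathcal L'(\sigma)|\le(1+\lambda)\delta_1/b$.

This applies to $\tau_\lambda$. It also applies to the Bellman rule computed from $(M,\pi)$, which maximizes $\mathcal L$ and is monotone by the argument of E.1.

**2. Changing the score law.** The Lipschitz property of $V_{t+1}$ gives

$$\Big|\int V_{t+1}\big(q(1-\hat\pi)\big)\,dM-C_t(q)\Big|\le(1+\lambda)q\,\delta_2.$$

Sum these one-step errors up to $\sigma\wedge T$, using $C_t\le V_t$ and $\sum_{t\ge0}\mathbb E\tilde q_t=1/b'$. For every $\sigma$,

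$$\mathcal L'(\sigma)\le\mathbb EV_{\sigma\wedge T}(\tilde q_{\sigma\wedge T})\le C_0(1)+(1+\lambda)\delta_2/b'.$$

For $\sigma=\tau_\lambda$, the first inequality is an equality and $C_t=V_t$ before stopping. Hence $\mathcal L'(\tau_\lambda)\ge C_0(1)-(1+\lambda)\delta_2/b'$. Combining the two steps proves the lemma. □

**Lemma E.2.** $\mathbb E(\varepsilon\wedge1)\le C/\sqrt k$.

*Proof.* Let $N'$ be the training size and let $n'=k/b$. By Chebyshev's inequality, the event $\Omega=\{n'/2\le N'\le2n'\}$ has probability at least $1-4/k$. Put

$$\delta=\sup_H\frac{\big|\sum_{i\le N'}\{\mathbf 1_H(S_i^h)-M(H)\}\big|}{k\{1+M(H)/b\}^{3/4}}+\frac1k\sup_H\Big|\sum_{i\le N'}\{A_i^h-\pi(S_i^h)\}\mathbf 1_H(S_i^h)\Big|.$$

Both suprema are submartingales in the sample size. To bound $\mathbb E[\delta\mathbf 1_\Omega]$, we may therefore replace $N'$ by $\lceil2n'\rceil$. Symmetrization and Doob's inequality bound the expected supremum of the first numerator over $M(H)\le2^jb$ by $C\sqrt{k2^j}$. Doob's inequality, given the scores, bounds the expectation of the second supremum by $C\sqrt k$. Summing over $j\ge0$ gives $\mathbb E[\delta\mathbf 1_\Omega]\le C/\sqrt k$.

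Work on $\Omega\cap\{\delta\le1/4\}$. There,

$$|(\hat M-M)(H)|\le2b\delta\{1+M(H)/b\}^{3/4},$$

which implies $M(H)\le2\hat M(H)+b$. Since $\int\hat\pi\,d\hat M=k/N'\le2b$, we have $\hat M\{\hat\pi>y\}\le2b/y$. Also $M\{\pi>y\}\le b/y$. Every lower half-line inside either level set therefore satisfies $|(\hat M-M)(H)|\le Cb\delta y^{-3/4}$. Integration over $y\in(0,1)$ gives

$$\delta_2+\sup_H\Big|\int_H\hat\pi\,d(M-\hat M)\Big|+\sup_H\Big|\int_H\pi\,d(M-\hat M)\Big|\le Cb\delta.$$

The cumulative sums of $\pi$ over the sorted training scores are concave. Taking a least concave majorant cannot increase the uniform distance to a concave function (Marshall's lemma). Thus $\sup_H|\int_H(\hat\pi-\pi)\,d\hat M|\le2b\delta$, and so $\delta_1\le Cb\delta$. Finally $b'\ge b-\delta_1$, so $\varepsilon\le C\delta$ when $\delta$ is below a small universal constant. Hence $\varepsilon\wedge1\le C\delta$ throughout $\Omega$. □

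### E.3 The calibration error

Condition on the training runs and put $F(\lambda)=\mathbb P(\tau_\lambda<\nu)$. The function $\bar F(y)=\mathbb P(\Gamma-U/k>y)$ is continuous on $\mathbb R$ and equals $\mathbb EF(y+U/k)$ for $y\ge0$. By the quantile transformation, we may write $\hat\lambda=\inf\{y:\bar F(y)\le\Xi\}$, where $\Xi$ is the $\lfloor\alpha(k+1)\rfloor$-th smallest of $k$ independent uniforms. In particular, $\mathbb E|\Xi-\alpha|\le C/\sqrt k$.

Suppose $\varepsilon\le\alpha/4$ and $\Xi\ge\alpha/2$. Comparing with the rule that never stops, Lemma E.1 gives $\lambda F(\lambda)\le1+(1+\lambda)\varepsilon$. Thus $F(8/\alpha)<\alpha/2$, so $\hat\lambda\le8/\alpha$ and $\bar F(\hat\lambda)=\Xi$. By weak duality and Lemma E.1,

$$J_w^*(P)-J_w(\tau_\lambda)\le\lambda\{\alpha-F(\lambda)\}+(1+\lambda)\varepsilon.$$

The deployed multiplier is within $1/k$ of $\hat\lambda_+$. Averaging over $U$ bounds the loss by

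$$\frac C\alpha\big\{|\Xi-\alpha|+(\varepsilon\wedge1)+1/k\big\}.$$

If either supposition fails, this bound still holds because the loss is at most one. Take expectations and apply Lemma E.2.

### E.4 The lower bound

Put $\delta=1/(4\sqrt K)$ and $a_i=(1-i\delta)L/T$ for $i=0,1,2$. Let the laws $P_i$ share one score law and have constant hit probability $b_i=1-e^{-a_i}$. Then

$$p_i:=\mathbb P_i(\nu>T)=\alpha e^{i\delta L}\le\sqrt\alpha,$$

and $\nu$ is independent of everything a rule observes. Stopping at $T$ with probability $e^{-i\delta L}$ is feasible under $P_i$, so $J_w^*(P_i)\ge e^{-i\delta L}(1-p_i)$.

Let $\tau$ be valid, and put $u_i=\mathbb P_i(\tau>T)$ and $\Delta=1-e^{-\delta L}$. Validity under $P_1$ forces $u_1\ge\Delta$. The reward of $\tau$ under $P_i$ is at most $(1-u_i)(1-p_i)$. If its losses under $P_0$ and $P_2$ are both at most $(1-\sqrt\alpha)s$, then $u_0\le s$ and $u_2\le s+2\Delta$.

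The history likelihood is $f_i=b_i^Ke^{-a_i(N-K)}$. The second derivative of $\log(1-e^{-a})$ is at least $-1/a^2$, and $a_2\ge a_0/2$. Therefore

$$\frac{f_1^2}{f_0f_2}=\Big(\frac{b_1^2}{b_0b_2}\Big)^K\le e^{4K\delta^2}\le2.$$

By the Cauchy–Schwarz inequality, $\Delta^2\le u_1^2\le2u_0u_2\le2s(s+2\Delta)$. Hence $s\ge\Delta/5$. The loss under $P_0$ or $P_2$ is therefore at least

$$\frac{1-\sqrt\alpha}5\Big(1-e^{-L/(4\sqrt K)}\Big)\ge\frac{c_\alpha}{\sqrt K}.\qquad\square$$
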